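\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QZ}{\mathbb{Q}/\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cl}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Haar}{\mathit{Haar}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\mob}{mob}
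\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Reversible Markov chains for random matrices with symmetry over rings with involution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lvov recently proved that the cokernels of the corners of a Haar random matrix over a profinite local ring form a reversible Markov chain. We extend this to symmetric, alternating and Hermitian matrices over any countably based profinite ring with involution. The ring need not be local or commutative, and $2$ need not be invertible. The state of the chain is the Witt class of the corner. We diagonalize the chain, using a complete orthogonal system built from Gauss sums. Over a finite ring we also relax the Haar hypothesis. If the entries are independent, subject to the symmetry, and uniformly not concentrated on cosets of proper additive subgroups, then the whole trajectory after time $n$ is exponentially close in total variation to that of the reversible chain in equilibrium.
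\end{abstract}

\section{Introduction}

Any invariant of matrices, evaluated on the growing top-left corners of an infinite random matrix, gives a random process. In several cases this process is known to be a reversible Markov chain.

\paragraph{Random matrices over finite fields}
For a uniformly random matrix that is unrestricted, symmetric, alternating or Hermitian, the corank of the corner is a birth and death chain, and is therefore reversible. Xu and Zhu \cite{XZ} computed the spectra of these chains.

\paragraph{Random matrices over $\Z_p$ and over local rings}
Lvov proved the Markov property and reversibility over $\Z_p$, first for cokernels \cite{L24}, and then for cokernels of symmetric matrices together with their pairings \cite{Lsym}. For matrices without symmetry, he then allowed other rings.

\begin{theorem*}[{\cite[Theorem 1]{L}}]
For a finite or profinite local ring $R$ and $u\in\Z$, the cokernels of the $n\times(n+u)$ corners of a Haar random matrix over $R$ form a reversible Markov chain.
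\end{theorem*}

The paper \cite{L} asks for a common explanation of these phenomena. It states, without proof, that its method extends to symmetric matrices, and it suggests the alternating and Hermitian cases. It does not describe the transition probabilities or the spectrum.

\paragraph{Main results of this paper: rings with involution}
By a \emph{profinite ring} we mean an inverse limit of a sequence of finite nonzero rings. This covers finite rings and complete Noetherian local rings with finite residue field.

Let $R$ be a profinite ring with a continuous involution $a\mapsto\bar a$, so that $\overline{ab}=\bar b\bar a$. Let $\eps$ be central with $\eps\bar\eps=1$, and put $\tr a=a+\eps\bar a$. Fix a closed additive subgroup $\Lambda$ with
\[
\tr R\subset\Lambda\subset\{a:a=\eps\bar a\},\qquad \bar a\Lambda a\subset\Lambda\quad\text{for all }a\in R.
\]

\begin{definition}
A \emph{form} on a finitely generated projective right $R$-module $V$ is a biadditive map $M:V\times V\to R$ such that
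\[
M(va,wb)=\bar aM(v,w)b,\qquad M(w,v)=\eps\overline{M(v,w)},\qquad M(v,v)\in\Lambda.
\]
The forms on $V$ make up a compact abelian group $Q(V)$.
\end{definition}

A form on $R^n$ is a matrix with $M_{ji}=\eps\overline{M_{ij}}$ and diagonal entries in $\Lambda$. The examples include:
\begin{itemize}
\item symmetric matrices ($\eps=1$, $\Lambda=R$), even symmetric matrices ($\eps=1$, $\Lambda=2R$) and alternating matrices ($\eps=-1$, $\Lambda=0$), for the trivial involution;
\item Hermitian and skew-Hermitian matrices, for any involution;
\item matrices without symmetry over a ring $S$. Here $R=S\times S^{\mathrm{op}}$, the involution exchanges the factors, $\eps=1$ and $\Lambda=\tr R$. Non-free modules $V$ give rectangular matrices.
\end{itemize}

Fix a finitely generated projective module $V_0$; for square matrices, take $V_0=0$. Put $V_n=V_0\oplus e_1R\oplus\dots\oplus e_nR$. Let $\Haar_n$ be the restriction to $V_n$ of a Haar random element of $\varprojlim Q(V_n)$. A \emph{plane} is a form
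\[
P_\lambda=\begin{bmatrix}0&1\\ \eps&\lambda\end{bmatrix},\qquad\lambda\in\Lambda.
\]

\begin{definition}
For finite $R$, two forms have the same \emph{Witt class} if they become isomorphic after orthogonal sums of planes are added to each. The forms may be singular. We write $\cl(M)$ for the class of $M$, and $\CC$ for the set of classes of forms on the modules $V_n$.

For profinite $R$, write $R=\varprojlim R/I_j$ with the $I_j$ open and stable under the involution. Give $R/I_j$ the images of $\eps$, $\Lambda$ and $V_0$, and put $\CC=\varprojlim\CC(R/I_j)$.
\end{definition}

The class of a form on $V_n$ determines the parity of $n$. Thus $\CC=\CC^0\sqcup\CC^1$, and we let $\sgn$ be the function equal to $(-1)^i$ on $\CC^i$. Such superscripts are read modulo $2$.

\begin{theorem}\label{thm:rev}
For all $R$, $\eps$, $\Lambda$ and $V_0$ as above, the process $X_n=\cl(\Haar_n)$ is a Markov chain. Its transition operator $\Delta$ has a unique stationary probability measure $\mu$, and is reversible with respect to $\mu$.
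\end{theorem}

Each $\CC^i$ has mass $\frac12$, and we put $\mu^i=2\mu|_{\CC^i}$.

\begin{remark}
Over a finite ring the state can hardly be refined: almost surely, for all large $n$, the pair $(n,X_n)$ determines $\Haar_n$ up to isomorphism (Lemma~\ref{lem:sep}). Coarsening the state shows that the theorem quoted above holds over every profinite ring, whether or not it is local or commutative (Corollary~\ref{cor:coker}).
\end{remark}

The eigenfunctions of $\Delta$ are indexed by the isomorphism classes of finite nondegenerate \emph{quadratic modules} $H$ over $R$. For symmetric matrices over $\Z_p$, these are the finite abelian $p$-groups with a nondegenerate $\QZ$-valued quadratic form. The general definition is in \S\ref{sec:gauss}, where (\ref{eq:E}) defines a function $E_H$ on $\CC$ as an explicit finite combination of Gauss sums.

\begin{theorem}\label{thm:spec}
In the setting of Theorem~\ref{thm:rev}, the functions $E_H$ and $\sgn\cdot E_H$ form an orthogonal basis of $L^2(\CC,\mu)$. They have squared norm $|\Aut H|$, and eigenvalues $|H|^{-1/2}$ and $-|H|^{-1/2}$ respectively. In particular, if $R$ is finite, $m\ge0$, $x\in\CC^i$ and $y\in\CC^{i+m}$, then
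\begin{equation}\label{eq:kernel}
\Delta^m(x,y)=2\mu(y)\sum_H\frac{E_H(x)\overline{E_H(y)}}{|H|^{m/2}\,|\Aut H|}.
\end{equation}
\end{theorem}

The case $m=0$, $x=y$ of (\ref{eq:kernel}) is a formula for $\mu$.

Finally, the same chain governs matrices that are not Haar random. A random element $\xi$ of a finite abelian group is \emph{$\alpha$-balanced} if $|\E\chi(\xi)|\le1-\alpha$ for every nontrivial complex character $\chi$. This holds for some $\alpha>0$ exactly when $\xi$ is not supported on a coset of a proper subgroup. The \emph{entries} of $M\in\varprojlim Q(V_n)$ are $M|_{V_0}$ together with
\[
M_{i0}=M(e_i,\cdot)|_{V_0}\in\Hom_R(V_0,R),\qquad M_{ij}=M(e_i,e_j)\quad(1\le j\le i).
\]

\begin{theorem}\label{thm:univ}
Let $R$ be finite and $0<\alpha\le1$. Let $M$ have independent entries. Suppose that the $M_{ij}$ with $0\le j<i$, and the images of the $M_{ii}$ in $\Lambda/\tr R$, are $\alpha$-balanced. Put $M_n=M|_{V_n}$. There are $C,c>0$, depending only on $R$, $V_0$ and $\alpha$, such that each of the following pairs is at total variation distance at most $Ce^{-cn}$:
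\begin{itemize}
\item[(A)] the infinite sequence $(\cl(M_m))_{m\ge n}$, and the chain $\Delta$ with initial law $\mu^n$;
\item[(B)] the sequences of isomorphism classes of $(M_m)_{m\ge n}$ and of $(\Haar_m)_{m\ge n}$.
\end{itemize}
\end{theorem}

\subsection{Approach}

We take two ideas from \cite{L}. One is to work with stable equivalence classes of matrices. The other is that bordering a matrix by a standard basis vector amounts to passing to a smaller corner. In the presence of symmetry, the second idea needs the new diagonal entry to be zero. We show that a random change of basis makes this restriction asymptotically invisible.

For Theorem~\ref{thm:spec} we use Fourier analysis on $Q(V_n)$. Orbits of characters correspond to quadratic modules, and the normalized orbit sums of the nondegenerate ones converge to eigenfunctions. The main difficulty is completeness: Fourier mass might escape to larger and larger modules. We exclude this over finite fields by a recurrence, and then lift the conclusion through the Jacobson radical.

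For Theorem~\ref{thm:univ} we show that a typical corner sends no nonzero sparse vector to a sparse vector. This forces the next step to be exponentially close to a step of $\Delta$.

\subsection{Outline}

Section~\ref{sec:classes} contains the algebraic preliminaries. We prove the Markov property in \S\ref{sec:markov}, positive recurrence in \S\ref{sec:rec} and reversibility in \S\ref{sec:rev}. The eigenfunctions are constructed in \S\ref{sec:gauss} and shown to be complete in \S\ref{sec:complete}. Theorem~\ref{thm:univ} is proved in \S\ref{sec:univ}, which does not use \S\ref{sec:complete}. In \S\ref{sec:other} we find the spectra of the coarser chains.

\subsection{Previous work}

For matrices without symmetry over $\Z_p$, the eigenfunctions with nonzero eigenvalue were found in \cite{L24}. According to \cite{L}, work of Lvov and Van Peski completes the spectral problem in that case. The spectrum is not studied in \cite{Lsym}. Shen and Van Peski \cite{SVP} found the joint law of the singular numbers of the corners of $p$-adic alternating and Hermitian matrices, in terms of Hall--Littlewood processes.

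Universality for cokernels of symmetric integer matrices is due to Wood \cite{Wood}. The closest result to Theorem~\ref{thm:univ} is that of Shen \cite{Shen}, who compares corner processes to obtain exponential rates for symmetric and alternating matrices with integer or $p$-adic entries. Theorem~\ref{thm:univ} covers every finite ring with involution, and the full isomorphism class. The strategy of exposing corners and decoupling a quadratic form comes from \cite{CTV,Map,FJSS}. For matrices without symmetry over finite local rings, see \cite{Luniv,Ldyn}; we do not claim to weaken the hypotheses on the entries made there.

The groups $\Lambda$ are Bak's form parameters \cite{Bak}, up to a sign convention. Our quadratic modules are essentially the finite representations of form rings of Nebe, Rains and Sloane \cite{NRS}. Over $\Z$, Gauss sums like ours are known invariants of linking pairings \cite{KK,Del}.

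\section{The equivalence classes}\label{sec:classes}

From now on $R$ is finite, unless we say otherwise. The positive constants $C,c$ may change from line to line. We use the following standard fact.
\begin{itemize}
\item[(T)] If $P$ is a finitely generated projective module, then $\Aut P$ acts transitively on the surjections from $P$ to a given module.
\end{itemize}
Indeed, such a surjection is a projective cover on one summand and zero on a complement. The cover is unique, and the complement is unique up to isomorphism by the Krull--Schmidt theorem.

Write $V^*=\Hom_R(V,R)$. For $M\in Q(V)$, $\ell\in V^*$ and $\lambda\in\Lambda$, let $M[\ell,\lambda]$ be the extension of $M$ to $V\oplus eR$ that has value $\ell(v)$ at $(e,v)$ and $\lambda$ at $(e,e)$. This identifies $Q(V\oplus R)$ with $Q(V)\times V^*\times\Lambda$. An \emph{invertible form} is a form on a free module whose matrix is invertible. Vectors with an invertible Gram matrix are a basis of a free orthogonal summand.

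\begin{lemma}\label{lem:border}
Let $M\in Q(V_n)$, and let $U$ be an invertible form on $R^m$.
\begin{itemize}
\item[(a)] $M[\ell,\lambda]\cong M[\ell+M(w,\cdot),\,\lambda+\tr\ell(w)+M(w,w)]$ for every $w\in V_n$.
\item[(b)] $(M\perp U)[(\ell,U(u,\cdot)),\lambda]\cong M[\ell,\lambda-U(u,u)]\perp U$ for every $u\in R^m$.
\item[(c)] If $n\ge1$ and $e_n^*$ is the last coordinate, then $M[e_n^*,0]\cong M|_{V_{n-1}}\perp P_{M_{nn}}$.
\item[(d)] $U\perp(-U)$ is isomorphic to a sum of planes.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), replace $e$ by $e+w$. For (b), replace $e$ by $e-u$, and note that $\tr a=2a$ for $a\in\Lambda$. In (c), the pair $(e,e_n)$ has Gram matrix $P_{M_{nn}}$, and $v\mapsto v-e\bar\eps M(e_n,v)$ is an isometry from $V_{n-1}$ onto its orthogonal complement.

For (d), write $B=U\perp(-U)$. The basis $v_i=(e_i,e_i)$, $w_j=(U^{-1}e_j,0)$ satisfies $B(v_i,v_j)=0$ and $B(v_i,w_j)=\delta_{ij}$. Replacing each $w_j$ by $w_j-\sum_{i<j}v_i\bar\eps B(w_i,w_j)$ makes the $w_j$ mutually orthogonal.
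\end{proof}

\paragraph{Reduction modulo the radical}
The \emph{classical cases} are those of symmetric, alternating and Hermitian matrices over a finite field $k$, and that of rectangular matrices over $k$, where $R=k\times k$. We recall their classification; for characteristic $2$, see \cite{Alb}. Each form is an orthogonal sum of a zero form and of invertible forms of rank at most $2$. On a given module, its isomorphism class is determined by its rank, except in the symmetric case. There one also needs the discriminant of the nonsingular part if $|k|$ is odd, and whether the form is alternating if $|k|$ is even.

Let a tilde denote reduction modulo the Jacobson radical of $R$. The map $Q(V)\to Q(\tilde V)$ is onto: this is clear for free $V$, and passes to summands. The ring $\tilde R$ is a product of rings $R_i$, each of which is either simple and stable under the involution, or a pair of simple rings exchanged by it. The groups $\tilde\Lambda$ and $Q(\tilde V)$ split accordingly.

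Each factor reduces to a classical case by Morita equivalence \cite[Chapter I]{Knus}. Explicitly, suppose $R_i=\mathrm{Mat}_d(k)$. The involution is $\bar a=B^{-1}\sigma(a)^TB$, with $\sigma^2=1$ and $\sigma(B)^T=\pm B$. A module is a space of matrices with $d$ columns, and its forms are
\[
(v,w)\mapsto B^{-1}\sigma(v)^TM'w,\qquad M'=\pm\eps\,\sigma(M')^T.
\]
If $\sigma\ne1$, Hilbert's Theorem 90 rescales $M'$ to a Hermitian matrix. The group $\tilde\Lambda_i$ is forced unless $\sigma=1$ and $|k|$ is even. In that case $B\tilde\Lambda_i$ consists of all symmetric or of all alternating matrices, since $k$ is perfect, and $M'$ is symmetric or alternating accordingly. An exchanged pair of factors gives rectangular matrices in the same way.

These identifications are natural in the module. A module of order $t$ on the classical side corresponds to one of order $t^d$, and $R_i$ corresponds to a free module of rank $d$.

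\begin{definition}
Put $\nu(M)=|\{v\in\tilde V:\tilde M(v,\cdot)=0\}|$. This depends only on $\cl(M)$.
\end{definition}

\begin{lemma}\label{lem:finite}
For each $r$, only finitely many classes in $\CC$ have $\nu\le r$.
\end{lemma}

\begin{proof}
It suffices to split a plane off any $M\in Q(V_n)$ with $\nu(M)\le r$, once $n$ is large in terms of $r$. The complement is then isomorphic to $V_{n-2}$, by Krull--Schmidt.

By the classification, $\tilde M$ has $|\Lambda|$ mutually orthogonal invertible summands of rank $2$. Lift their bases and orthogonalize the pairs successively. This gives $|\Lambda|$ such summands of $M$. In the $j$-th one, choose $v_j,w_j$ with $M(v_j,w_j)=1$. By the pigeonhole principle applied to partial sums, some nonempty subfamily of the elements $M(v_j,v_j)\in\Lambda$ has sum zero. Let $v$ be the sum of the corresponding $v_j$, and let $w$ be one of the corresponding $w_j$. Then $M(v,v)=0$ and $M(v,w)=1$, so $v$ and $w$ span a plane.
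\end{proof}

\section{A random operator and a Markov chain on $\CC$}\label{sec:markov}

\begin{proposition}\label{prop:markov}
For uniformly random $(\ell,\lambda)$, the law of $\cl(M[\ell,\lambda])$ depends only on $\cl(M)$. Denote it by $\Delta(\cl(M),\cdot)$. Then $X_n$ is an irreducible Markov chain of period $2$ with transition operator $\Delta$. Adding an invertible form is a permutation of $\CC$ that commutes with $\Delta$.
\end{proposition}

\begin{proof}
An isomorphism of forms preserves the uniform law of $(\ell,\lambda)$. In Lemma~\ref{lem:border}(b), if $(\ell,u,\lambda)$ is uniform, then so is $(\ell,\lambda-U(u,u))$. Hence random bordering commutes with adding $U$. Taking $U$ to be a sum of planes shows that $\Delta$ is well defined, and the Markov property follows. Adding $U$ is a permutation by Lemma~\ref{lem:border}(d).

By Lemma~\ref{lem:border}(c), $\Delta(x,y)>0$ implies $\Delta(y,x)>0$. So every form communicates with its restriction to $V_0$. Let $M,M'\in Q(V_0)$. For large $n$, the module $R^n$ has a summand isomorphic to $V_0$. Thus $V_n$ carries isomorphic forms $M\perp M'\perp0$ and $M'\perp M\perp0$, which restrict to $M$ and $M'$. This proves irreducibility. The period is $2$, since each step changes parity and can be undone.
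\end{proof}

\section{Positive recurrence}\label{sec:rec}

\begin{proposition}\label{prop:rec}
The chain $\Delta$ has a unique stationary probability measure $\mu$, which charges every class. For $x\in\CC^i$,
\[
\|\Delta^m(x,\cdot)-\mu^{i+m}\|_{TV}\le C\nu(x)e^{-cm}.
\]
\end{proposition}

\begin{proof}
We begin with the classical cases, with $q=|k|$. If $R=k$, a class is a pair $(r,w)$, where $r$ is the corank and $w$ is the class of the nonsingular part. The classes $w$ form a finite group $W$, by Lemmas~\ref{lem:border}(d) and~\ref{lem:finite}. Bordering the zero form on $k^r$ shows that
\begin{equation}\label{eq:field}
(r,w)\to\begin{cases}
(r-1,w)&\text{with probability }1-q^{-r},\\
(r+1,w)&\text{with probability }q^{-r}/|\Lambda|,\\
(r,w+\langle\lambda\rangle)&\text{with probability }q^{-r}/|\Lambda|,\text{ for each }\lambda\in\Lambda\setminus0.
\end{cases}
\end{equation}
Hence $\Delta q^r\le q^{r-1}+q$.

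In the rectangular case, let $s$ and $t$ be the dimensions of the left and right kernels. Their difference is constant. In one step $s$ rises by at most one, and it falls by one with probability at least $1-q^{-s}-q^{-t}$. Hence $\Delta q^s\le q^{s-1}+C$.

For general $R$, let $N$ be the sum of these functions $q^r$ or $q^s$ over the factors of $\tilde R$. One step of $\Delta$ makes a fixed positive number of classical steps in each factor, so $\Delta N\le N/2+C$. Also $1\le N\le C\nu$, and the sublevel sets of $N$ are finite by Lemma~\ref{lem:finite}.

We now apply the geometric ergodic theorem \cite[Theorem 15.0.1]{MT}. It says that an irreducible aperiodic chain satisfying such a drift inequality has a unique stationary law, and that its distance from this law after $m$ steps from $x$ is at most $CN(x)e^{-cm}$. Apply this to $\Delta^2$ on $\CC^i$, and call the stationary law $\mu^i$. By uniqueness $\mu^i\Delta=\mu^{i+1}$, so $\mu=(\mu^0+\mu^1)/2$ has the required properties.
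\end{proof}

\section{Reversibility; the proof of Theorem~\ref{thm:rev}}\label{sec:rev}

\begin{lemma}\label{lem:rev}
The total variation distance between $(X_n,X_{n+1})$ and $(X_n,X_{n-1})$ tends to $0$.
\end{lemma}

\paragraph{Deduction of Theorem~\ref{thm:rev} from Lemma~\ref{lem:rev}}
For finite $R$, the lemma gives
\[
\PP(X_n=x)\Delta(x,y)=\PP(X_{n-1}=y)\Delta(y,x)+o(1).
\]
Letting $n\to\infty$ along the parity of $x$ yields $\mu(x)\Delta(x,y)=\mu(y)\Delta(y,x)$.

Now let $R$ be profinite. Reduction sends Haar measure to Haar measure, so the operators for the rings $R/I_j$ are compatible. By uniqueness, so are their stationary measures. Kolmogorov's extension theorem defines $\Delta(x,\cdot)$ and $\mu$ on $\CC$. The Markov property, uniqueness and reversibility can all be checked on cylinder sets, where we have proved them. \qed

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
Choose $M\in Q(V_n)$, $\ell\in V_n^*$ and $i\in\{1,\dots,n\}$ uniformly and independently. We compare both pairs with
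\[
Y=(\cl(M),\cl(M[\ell,0])).
\]
With probability tending to $1$, the map $\ell$ is onto. Given any surjective $\ell$, fact (T) and the invariance of the law of $M$ let us assume that $\ell=e_n^*$. By Lemma~\ref{lem:border}(c), $Y$ then has the law of $(X_n,X_{n-1})$.

On the other hand, Lemma~\ref{lem:border}(a) with $w=e_i$ gives $M[\ell,0]\cong M[\ell',\lambda_i]$, where
\[
\ell'=\ell+M(e_i,\cdot),\qquad\lambda_j=\tr\ell'(e_j)-M_{jj}\quad(1\le j\le n).
\]
The triple $(M,\ell',i)$ is again uniform. So the conditional law of $\lambda_i$ given $(M,\ell')$ is the empirical law of $\lambda_1,\dots,\lambda_n$. These variables are independent and uniform in $\Lambda$. By the law of large numbers, $(M,\ell',\lambda_i)$ is within $o(1)$ of uniform. Hence $Y$ is within $o(1)$ of $(X_n,X_{n+1})$.
\end{proof}

\paragraph{The cokernel map}
The \emph{coarse class} of $M$ is the orbit of $\cl(M)$ under addition of invertible forms. For profinite $R$, it is the sequence of orbits in the sets $\CC(R/I_j)$ under the invertible forms over $R$.

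\begin{corollary}\label{cor:coker}
The coarse class of $\Haar_n$ is a reversible Markov chain. In particular, for any profinite ring $S$ and any $u\in\Z$, the cokernels of the $n\times(n+u)$ corners of a Haar random matrix over $S$ form a reversible Markov chain.
\end{corollary}

\begin{proof}
At each finite level we are dividing by a group that commutes with $\Delta$. This preserves the Markov property, and detailed balance can be summed over pairs of orbits.

For $R=S\times S^{\mathrm{op}}$, we check that the coarse class and the cokernel determine each other. Let $S$ be finite. Adding an invertible block does not change the cokernel. Conversely, take two matrices with the same $u$ and isomorphic cokernels, and pad them with identity blocks to the same size. By (T), a change of basis in the target makes their images equal. By (T) again, a change of basis in the source makes the matrices equal. For profinite $S$, cokernels that are isomorphic at every finite level are isomorphic, since the sets of isomorphisms form an inverse system of finite nonempty sets.
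\end{proof}

\section{Gauss sums and eigenfunctions}\label{sec:gauss}

From now on characters take values in $\QZ$, and $\ee(t)=\exp(2\pi it)$. Norms on $Q(V)$ are $L^2$ norms for the uniform probability measure.

\subsection{Characters and quadratic modules}

\begin{definition}
A \emph{quadratic module} is a finite left $R$-module $H$, with a biadditive map $\beta:H\times H\to\QZ$ and maps $\kappa_\lambda:H\to\QZ$ depending additively on $\lambda\in\Lambda$, such that
\begin{gather*}
\beta(ax,y)=\beta(x,\bar ay),\qquad\beta(y,x)=\beta(x,\eps y),\qquad\kappa_\lambda(ax)=\kappa_{\bar a\lambda a}(x),\\
\kappa_{\tr a}(x)=\beta(x,ax),\qquad\kappa_\lambda(x+y)=\kappa_\lambda(x)+\kappa_\lambda(y)+\beta(x,\lambda y).
\end{gather*}
Over a profinite ring, a quadratic module is one inflated from some $R/I_j$.
\end{definition}

Orthogonal complements are taken with respect to $\beta$, and $\Aut H$ preserves $\beta$ and $\kappa$. Put
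\[
\rad H=\{x\in H^\perp:\kappa_\lambda(x)=0\text{ for all }\lambda\}.
\]
This is a submodule, and the structure descends to $H/\rad H$. We call $H$ \emph{reduced} if $\rad H=0$, and \emph{nondegenerate} if $H^\perp=0$. A submodule $I$ is \emph{isotropic} if $\beta$ and all the $\kappa_\lambda$ vanish on it. If $H$ is nondegenerate and $I$ is isotropic, then $I^\perp/I$ is nondegenerate.

For $\ell,\ell'\in V^*$ and $\lambda\in\Lambda$, define elements of $Q(V)$ by
\[
(\ell\cdot\ell')(v,w)=\overline{\ell(v)}\ell'(w)+\eps\overline{\ell'(v)}\ell(w),\qquad
\lambda\{\ell\}(v,w)=\overline{\ell(v)}\lambda\ell(w).
\]

\begin{lemma}\label{lem:char}
The formulas $\beta(\ell,\ell')=\chi(\ell\cdot\ell')$ and $\kappa_\lambda(\ell)=\chi(\lambda\{\ell\})$ give a bijection, natural in $V$, between characters $\chi$ of $Q(V)$ and quadratic module structures on $V^*$.
\end{lemma}

\begin{proof}
The axioms already hold as identities between the forms $\ell\cdot\ell'$ and $\lambda\{\ell\}$. If $V$ is free, every form is uniquely
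\[
M=\sum_iM_{ii}\{e_i^*\}+\sum_{i<j}e_i^*\cdot(M_{ij}e_j^*).
\]
So a character is a free choice of the additive functions $\lambda\mapsto\kappa_\lambda(e_i^*)$ and $a\mapsto\beta(e_i^*,ae_j^*)$, for $i<j$. By the axioms, these functions determine a structure. This proves bijectivity for free $V$, and by naturality it passes to direct summands.
\end{proof}

Put $H_\chi=V^*/\rad V^*$ for the structure given by $\chi$, and $|\chi|=|H_\chi|$. Intersecting radicals shows that $|\chi+\chi'|\le|\chi||\chi'|$.

For a quadratic module $H$ and $f\in\Hom_R(V^*,H)$, let $\chi_f$ be the character given by the pulled-back structure. Then $|\chi_f|\le|H|$. On $V\oplus R$, such a map is a pair $(f,x)$ with $x\in H$, and
\begin{equation}\label{eq:chi}
\chi_{(f,x)}(M[\ell,\lambda])=\chi_f(M)+\beta(x,f(\ell))+\kappa_\lambda(x).
\end{equation}
Put $h_n(A)=|\Hom_R(V_n^*,A)|=h_0(A)|A|^n$. This is multiplicative in exact sequences. For $M\in Q(V_n)$, define
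\[
G_H(M)=h_n(H)^{-1/2}\sum_f\ee(\chi_f(M)),\qquad
S_H(M)=h_n(H)^{-1/2}\sum_{f\text{ onto}}\ee(\chi_f(M)).
\]
We define $G_H$ on other projective modules in the same way. It is multiplicative under orthogonal sums, both in $M$ and in $H$. Negating $\beta$ and $\kappa$ conjugates it. If $H$ is nondegenerate, then
\[
G_H(P_\lambda)=|H|^{-1}\sum_{x,y}\ee(\beta(x,y)+\kappa_\lambda(y))=1,
\]
so $G_H$ is a function on $\CC$. These functions span a unital algebra $\mathcal G$, closed under conjugation.

Let $\mob(A)$ be the value at $(0,A)$ of the M\"obius function of the lattice of submodules of $A$. For nondegenerate $H$, define
\begin{equation}\label{eq:E}
E_H=\sum_{I\subset H\text{ isotropic}}\mob(I)\left(\frac{h_0(I)h_0(I^\perp)}{h_0(H)}\right)^{1/2}G_{I^\perp/I}.
\end{equation}
When $V_0=0$, the square root is $1$. M\"obius inversion over the image of $f$ gives, for any $H$,
\begin{equation}\label{eq:mob}
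S_H=\sum_{K\subset H}\mob(H/K)\left(\frac{h_n(K)h_n(\rad K)}{h_n(H)}\right)^{1/2}G_{K/\rad K}.
\end{equation}

\begin{lemma}\label{lem:S}
As $H$ runs over reduced quadratic modules, the nonzero $S_H$ form an orthogonal basis of the $\Aut V_n$-invariant functions on $Q(V_n)$. The characters in $S_H$ have $|\chi|=|H|$. As $n\to\infty$, $\|S_H\|^2$ is nondecreasing and tends to $|\Aut H|$. Moreover,
\begin{equation}\label{eq:cond}
\E_{\ell,\lambda}\,S_H(M[\ell,\lambda])=|H|^{-1/2}S_H(M).
\end{equation}
\end{lemma}

\begin{proof}
If $f$ is onto and $H$ is reduced, then $f$ induces an isomorphism $H_{\chi_f}\cong H$. So the characters with $H_\chi\cong H$ are the $\chi_f$ with $f$ onto, each obtained $|\Aut H|$ times. By (T), they form one orbit. This proves the first two claims. It also shows that $\|S_H\|^2$ is $|\Aut H|$ times the proportion of maps $V_n^*\to H$ that are onto, which gives the third.

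Average the exponential of (\ref{eq:chi}) over $(\ell,\lambda)$. The result vanishes unless $x\perp\im f$ and all $\kappa_\lambda(x)=0$. In that case $\beta(x,ax)=\kappa_{\tr a}(x)=0$ as well. If $(f,x)$ is onto, it follows that $x\in\rad H=0$, and so $f$ is onto. This gives (\ref{eq:cond}).
\end{proof}

Call $M\in Q(V_n)$ \emph{full} if $M_{11},\dots,M_{nn}$ generate the group $\Lambda/\tr R$. The probability that $\Haar_n$ is not full is at most $|\Lambda|2^{-n}$.

\begin{lemma}\label{lem:sep}
If $M$ is full and $H$ is reduced and degenerate, then $G_H(M)=0$. Two full forms on $V_n$ with the same Witt class are isomorphic. The algebra $\mathcal G$ separates the points of each $\CC^i$.
\end{lemma}

\begin{proof}
Take $0\ne x\in H^\perp$. Then $\lambda\mapsto\kappa_\lambda(x)$ is a nonzero character of $\Lambda/\tr R$, so $\kappa_{M_{jj}}(x)\ne0$ for some $j$. Adding $x$ to $f(e_j^*)$ multiplies every term of $G_H(M)$ by $\ee(\kappa_{M_{jj}}(x))\neq1$. Hence the sum is zero.

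Suppose that all functions in $\mathcal G$ agree on two full forms on $V_n$. By the first claim and (\ref{eq:mob}), so do all the $S_H$. By Lemma~\ref{lem:S}, the forms are isomorphic. This gives the second claim. It also gives the third: by adding planes, any two classes in $\CC^i$ can be represented by full forms on the same $V_n$.
\end{proof}

\subsection{The limit of large $n$}

For a function $F$ on $\CC$, write $F_n$ for the function $F\circ\cl$ on $Q(V_n)$.

\begin{lemma}\label{lem:limit}
Let $H$ be reduced. Then $\|G_H\|$ is bounded in $n$. If $H$ is nondegenerate, then $\|S_H-(E_H)_n\|\to0$. If $H$ is degenerate, then $\E|S_H|\to0$.
\end{lemma}

\begin{proof}
For $K\subset H$, the map $x\mapsto\beta(x,\cdot)$ embeds $\rad K$ in the character group of $H/K$, because $H$ is reduced. Hence $|K||\rad K|\le|H|$, with equality exactly when $K=(\rad K)^\perp$. The coefficient of $K$ in (\ref{eq:mob}) is independent of $n$ in the case of equality, and tends to zero otherwise. Since $\|S_H\|$ is bounded, induction on $|H|$ shows that $\|G_H\|$ is bounded. Thus the terms without equality tend to zero in norm.

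If $H$ is nondegenerate, the remaining terms are those with $K=I^\perp$ and $I$ isotropic. Here $\rad K=I$. The submodule lattices of $H/I^\perp$ and $I$ are dual, so these terms add up to $E_H$.

If $H$ is degenerate, each remaining $K$ contains $H^\perp$, which meets $\rad K$ trivially. So $K/\rad K$ is degenerate, and its Gauss sum vanishes on full forms. By Cauchy--Schwarz, this Gauss sum tends to zero in $L^1$.
\end{proof}

\begin{proposition}\label{prop:eigen}
The $E_H$ are orthogonal in each $L^2(\mu^i)$, with squared norm $|\Aut H|$. They satisfy $\Delta E_H=|H|^{-1/2}E_H$.
\end{proposition}

\begin{proof}
The function $E_H\overline{E_{H'}}$ lies in $\mathcal G$, so its values at the $X_n$ have bounded second moments. By Proposition~\ref{prop:rec} and uniform integrability, their means converge along $n\equiv i$ to its $\mu^i$-integral. Lemmas~\ref{lem:S} and~\ref{lem:limit} evaluate the limit.

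The same lemmas show that $\|(\Delta E_H-|H|^{-1/2}E_H)_n\|\to0$. Every class has positive limiting probability along its parity, so this function is zero.
\end{proof}

\section{Completeness; the proof of Theorem~\ref{thm:spec}}\label{sec:complete}

For a function $\Phi$ on $Q(V)$, let $\Phi^{>L}$ be the part of its Fourier expansion with $|\chi|>L$. Call a family of such functions, with varying $V$, \emph{tight} if for every $\delta>0$ there is an $L$ such that $\|\Phi^{>L}\|\le\delta\|\Phi\|$ throughout the family.

\begin{lemma}\label{lem:crit}
Let $\mathcal A^i$ be the closed span of the $E_H$ in $L^2(\mu^i)$.
\begin{itemize}
\item[(a)] A finitely supported function $F$ on $\CC^i$ lies in $\mathcal A^i$ if and only if $\{F_n:n\equiv i\}$ is tight.
\item[(b)] If $F\in L^2(\mu^i)$ is orthogonal to $\mathcal A^i$, then $\Delta F=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi_L$ be the projection onto the span of the finitely many $E_H$ with $|H|\le L$. For finitely supported $F$, expand $F_n$ in the basis of Lemma~\ref{lem:S}. By Lemma~\ref{lem:limit}, $\langle F_n,S_H\rangle$ tends to $\langle F,E_H\rangle$ if $H$ is nondegenerate, and to $0$ otherwise. Hence
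\[
\|F_n^{>L}-(F-\Pi_LF)_n\|\to0,\qquad\|F_n^{>L}\|^2\to\|F\|^2-\|\Pi_LF\|^2.
\]
Since $\|F_n\|\to\|F\|$, and any finite family is tight, this proves (a).

By Lemma~\ref{lem:S}, averaging $F_n^{>L}$ over the last row and column gives a function of norm at most $L^{-1/2}\|F_n\|$. Fatou's lemma now gives
\[
\|\Delta(F-\Pi_LF)\|\le L^{-1/2}\|F\|.
\]
As $\Delta$ is a contraction, this extends to all $F\in L^2(\mu^i)$. Letting $L\to\infty$ proves (b).
\end{proof}

For a direct summand $T\subset V$, let $\Gamma_T$ be the group of automorphisms of $V$ that fix $T$ pointwise. By the naturality in Lemma~\ref{lem:char},
\begin{equation}\label{eq:support}
\chi(M)\text{ depends only on }M|_T\iff(V/T)^*\subset\rad V^*.
\end{equation}

\begin{lemma}\label{lem:tight}
Let $R$ be semisimple, and fix $r$ and $b$. Consider all functions on all the groups $Q(V)$ that are supported on $\{\nu\le r\}$ and are $\Gamma_T$-invariant for some $T$ with $|T|\le b$. This family is tight.
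\end{lemma}

\paragraph{Deduction of Theorem~\ref{thm:spec} from Lemma~\ref{lem:tight}}
Let $R$ be finite. Let $F$ be the indicator of $x\in\CC^i$, and put $r=\nu(x)$. A unital algebra that separates the points of a finite set induces every function on that set. So Lemmas~\ref{lem:finite} and~\ref{lem:sep} give $g\in\mathcal G$ with
\[
F=g\cdot\mathbf 1_{\nu\le r}\quad\text{on }\CC^i.
\]
The characters occurring in $g_n$ satisfy $|\chi|\le L_0$, with $L_0$ independent of $n$.

Let $\mathcal K$ be the kernel of $Q(V_n)\to Q(\tilde V_n)$. Group the Fourier expansion as $F_n=\sum_\eta F_{n,\eta}$, according to the restriction $\eta$ of each character to $\mathcal K$. Since $\nu$ is invariant under translation by $\mathcal K$, we have $F_{n,\eta}=g_{n,\eta}\mathbf 1_{\nu\le r}$. Thus, if $F_{n,\eta}\ne0$, then $\eta$ extends to a character $\chi$ with $|\chi|\le L_0$.

Split $V_n^*$ into a projective cover of $H_\chi$ and a summand contained in the radical. By (\ref{eq:support}), $\chi$ is fixed by $\Gamma_T$, where the summand $T$ is dual to that cover. In particular $|T|\le|R|^{L_0}$. The function
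\[
\Phi=\ee(-\chi)F_{n,\eta}
\]
is then $\Gamma_T$-invariant, is supported on $\{\nu\le r\}$, and factors through $Q(\tilde V_n)$. The map $\Gamma_T\to\Gamma_{\tilde T}$ is onto, by projectivity of a complement of $T$ and Nakayama's lemma. Also, the size of a character of $Q(\tilde V_n)$ is the same over $R$ as over $\tilde R$.

By Lemma~\ref{lem:tight}, for each $\delta$ there is an $L$, independent of $n$ and $\eta$, with $\|\Phi^{>L}\|\le\delta\|\Phi\|$. Therefore $\|F_{n,\eta}^{>LL_0}\|\le\delta\|F_{n,\eta}\|$. The functions $F_{n,\eta}$ have disjoint Fourier supports, so the same bound holds for $F_n$. Lemma~\ref{lem:crit}(a) gives $F\in\mathcal A^i$. Hence $\mathcal A^i=L^2(\mu^i)$.

With Proposition~\ref{prop:eigen}, this proves the assertions about the basis. Expanding the indicator of $y$ and applying $\Delta^m$ gives (\ref{eq:kernel}). For profinite $R$, the spaces $L^2(\CC(R/I_j))$ increase and have dense union, and the functions $E_H$ are compatible with inflation. So the theorem follows from the finite case. \qed

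\subsection{The classical cases}

\begin{lemma}\label{lem:inj}
In the classical cases, $\Delta$ is injective on $L^2(\mu)$.
\end{lemma}

\begin{proof}
Suppose first that $R=k$, and use the notation of (\ref{eq:field}). Let $m_r$ be the mass of the classes of corank $r$. The group $W$ permutes these classes transitively and preserves $\mu$, so they have equal masses. Detailed balance gives
\[
m_{r+1}(1-q^{-r-1})=m_rq^{-r}/|\Lambda|.
\]
Let $F\in L^2(\mu)$ satisfy $\Delta F=0$. The sequence $g_r=m_r^{1/2}\max_w|F(r,w)|$ is bounded. For $r\ge1$, (\ref{eq:field}) gives
\[
a_{r-1}g_{r-1}\le q^{-r}g_r+a_rg_{r+1},\qquad a_r=\bigl(q^{-r}(1-q^{-r-1})/|\Lambda|\bigr)^{1/2}.
\]
Now $(q^{-r}+a_r)/a_{r-1}\to q^{-1/2}<1$. Taking a supremum shows that $g_r=0$ for all large $r$. Downward induction then gives $F=0$.

In the rectangular case, a class of given parity is determined by the kernel dimensions $(s,t)$. For $t-s=u$, their limiting law is well known (see \cite[\S1.3]{XZ}):
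\[
\pi_u(s,t)=q^{-st}\frac{\eta_\infty}{\eta_s\eta_t},\qquad\eta_s=\prod_{j=1}^s(1-q^{-j}).
\]
The operator $\Delta$ is the composite of adding a column and adding a row. By transposition, it suffices to show for every $u$ that the column operator $D:L^2(\pi_{u+1})\to L^2(\pi_u)$ is injective. It is given by
\[
DF(s,t)=(1-q^{-s})F(s-1,t)+q^{-s}F(s,t+1).
\]
Suppose $DF=0$. If $u\ge0$, the equation at $s=0$ gives $F(0,u+1)=0$, and $F=0$ by induction. If $u<0$ and $F\ne0$, then $F$ vanishes nowhere, and the ratio of consecutive terms of $\sum|F|^2\pi_{u+1}$ tends to $q^{-u}>1$. This is impossible.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:tight}}

\paragraph{The classical cases, with $T=0$.}
The number of orbits in $\{\nu\le r\}$ is bounded, and their indicators are orthogonal. So it suffices to show that these indicators form a tight family. The relevant modules $V$ lie in finitely many sequences $V_0\oplus R^n$, each with finitely many relevant classes. By Lemmas~\ref{lem:inj} and~\ref{lem:crit}, the indicators of these classes are tight.

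By the classification, a class meets $Q(V)$ in at most one orbit, except for symmetric matrices in characteristic $2$. There it may contain one alternating and one non-alternating orbit. The Fourier coefficient of an alternating orbit at $\chi$ is a fixed multiple of its coefficient, within the group of alternating forms, at the restriction $\chi'$ of $\chi$. The characters $\chi$ and $\chi'$ have the same $\beta$. The radical for $\chi$ is the kernel of an additive map from the radical for $\chi'$ to $\Hom(\Lambda,\QZ)$. So $|\chi|\le q|\chi'|$, and the alternating orbits are tight by the alternating case. Their measure tends to $0$, while that of a class does not. Subtracting, we see that the non-alternating orbits are tight too.

\paragraph{The classical cases, with general $T$.}
View $Q(V/T)$ as a subgroup of $Q(V)$. Call the functions $Z\mapsto\Phi(M+Z)$ on this subgroup the \emph{$T$-slices} of $\Phi$. If $\chi'$ is the restriction of $\chi$ to $Q(V/T)$, then
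\[
|\chi|\le|T|^2|\chi'|.
\]
Indeed, $(V/T)^*$ has index $|T|$ in $V^*$, and the elements of its radical that are orthogonal to all of $V^*$ have index at most $|T|$ in that radical. By Parseval's identity on each coset, a family is therefore tight whenever its slices are tight and $|T|$ is bounded.

Let $\Phi$ be as in the lemma, and fix a coset of $Q(V/T)$. For $M$ in this coset, the modules $T^\perp$ and $T_0=T\cap T^\perp$, defined by $M$, do not vary. Choose decompositions
\[
T^\perp=T_0\oplus V',\qquad V=T'\oplus V'\quad\text{with }T\subset T'.
\]
Then $|T'|=|V/T^\perp||T_0|\le b^2$.

The form $M$ is nonsingular on a complement of $T_0$ in $T$. Projecting onto that complement shows that $T_0^\perp=T+T^\perp=T\oplus V'$. Hence $T_0^\perp\cap T'=T$, and $t\mapsto M(t,\cdot)$ maps $T_0$ onto $(T'/T)^*$. So there is a linear map $\phi:V'\to T_0$ with $v-\phi(v)\perp T'$ for all $v\in V'$. The automorphism equal to $1$ on $T'$ and to $1-\phi$ on $V'$ lies in $\Gamma_T$. Since $T_0$ is orthogonal to $T^\perp$, we obtain
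\[
\Phi(M)=\Phi(M|_{T'}\perp M|_{V'}).
\]
Now slice a second time, along $Q(V/T')\cong Q(V')$. This fixes $M|_{T'}$. Each resulting slice is a translate of an $\Aut V'$-invariant function supported on $\{\nu\le r\}$. Such functions are tight by the case $T=0$, and translation does not affect tightness.

\paragraph{General semisimple rings.}
By (\ref{eq:support}), $|\chi|$ is the least order of a submodule such that $\chi(M)$ depends only on the restriction of $M$ to it. So the Morita equivalence of \S\ref{sec:classes} replaces $|\chi|$ by a fixed power of itself, and the lemma holds for each factor $R_i$.

For the product of the factors, $|\chi|=\prod|\chi_i|$. The functions in question lie in the tensor product of the corresponding spaces for the factors. If projection to $\{|\chi_i|>L\}$ has norm at most $\delta$ on the $i$-th space, it has norm at most $\delta$ on the tensor product. Summing over $i$ completes the proof. \qed

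\section{Balanced entries; the proof of Theorem~\ref{thm:univ}}\label{sec:univ}

For $M\in Q(V)$, put $\im M=\{M(w,\cdot):w\in V\}$ and $\coker M=V^*/\im M$. Then $\nu(M)=|\coker\tilde M|\le|\coker M|$. In this section $M_n$ is as in Theorem~\ref{thm:univ}, and we may assume that $n$ is large.

\begin{lemma}\label{lem:size}
For each $\eta>0$, with probability at least $1-Ce^{-cn}$, the form $M_n$ is full and $|\coker M_n|\le e^{\eta n}$. Here $C$ and $c$ may also depend on $\eta$.
\end{lemma}

\begin{lemma}\label{lem:step}
With probability at least $1-Ce^{-cn}$, the conditional law of $\cl(M_{n+1})$ given $M_n$ is within $Ce^{-cn}$ of $\Delta(\cl(M_n),\cdot)$ in total variation.
\end{lemma}

\paragraph{Deduction of Theorem~\ref{thm:univ}}
Put $n_0=\lfloor n/2\rfloor$. Using Lemma~\ref{lem:step} at each step, couple $(\cl(M_m))_{m\ge n_0}$ with the chain $\Delta$ started from $\cl(M_{n_0})$. The probability that they ever differ is at most $\sum_{m\ge n_0}Ce^{-cm}$. Apply Lemma~\ref{lem:size} with $\eta$ smaller than half the rate in Proposition~\ref{prop:rec}. That proposition then shows that the law of the chain at time $n$ is exponentially close to $\mu^n$. This proves (A).

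Part (A) also applies to the Haar form. So the two sequences of Witt classes can be coupled to agree from time $n$ on, outside an event of exponentially small probability. Outside another such event, all the forms involved are full. Lemma~\ref{lem:sep} gives (B). \qed

\subsection{The proof of Lemma~\ref{lem:size}}

Put $\theta=1-\alpha/2$. By Fourier inversion, the image of an $\alpha$-balanced variable under a nonzero homomorphism takes each value with probability at most $\theta$. A union bound over the characters of $\Lambda/\tr R$ shows that $M=M_n$ is full with probability at least $1-|\Lambda|\theta^n$.

For a finite left module $A$, an element $x\in V_n\otimes_RA$ has coordinates $x_0\in V_0\otimes A$ and $x_1,\dots,x_n\in A$. Define $Mx\in A^n$ by
\[
(Mx)_i=\sum_{j=0}^nM_{ij}x_j\qquad(1\le i\le n).
\]
If $x_j\ne0$, then $M_{ij}\mapsto M_{ij}x_j$ is a nonzero homomorphism. Therefore:
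\begin{itemize}
\item[($*$)] If $x_j\ne0$, condition on all entries except the $M_{ij}$ with $i\ge1$, $i\ne j$. Then the $(Mx)_i$ with $i\ne j$ are independent, and each takes any given value with probability at most $\theta$.
\end{itemize}

Let $Z(A)$ be the number of solutions of $Mx=0$. Suppose that $A$ is simple, and put $m=\lceil\sqrt n\,\rceil$. By ($*$), the nonzero $x$ with fewer than $m$ nonzero coordinates among $x_1,\dots,x_n$ contribute at most $e^{O(\sqrt n\log n)}\theta^{n-1}$ to $\E Z(A)$.

For any other nonzero $x$, choose a set $J\subset\{1,\dots,n\}$ of $m$ nonzero coordinates. Condition on all entries except the $M_{ij}$ with $i\in\{1,\dots,n\}\setminus J$ and $j\in J$. The corresponding $(Mx)_i$ are then independent. Since $Rx_j=A$ for $j\in J$, each vanishes with probability at most $|A|^{-1}+(1-\alpha)^m$. Summing over $x$ gives $\E Z(A)\le e^{O(\sqrt n)}$.

From now on take $A=\Hom(R,\QZ)$, with $(a\varphi)(b)=\varphi(ba)$. Then $V_n\otimes A$ is the character group of $V_n^*$, via $(v\otimes\varphi)(\ell)=\varphi(\ell(v))$, and
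\begin{equation}\label{eq:dual}
x(M(e_ia,\cdot))=(Mx)_i(\bar a).
\end{equation}
In particular $|\coker M|\le Z(A)$. The number $Z(A)$ is at most the product of the values of $Z$ on the composition factors of $A$. Markov's inequality for each factor completes the proof. \qed

\subsection{The proof of Lemma~\ref{lem:step}}

Keep $M=M_n$ and $A=\Hom(R,\QZ)$. For a character $\psi$ of $\Lambda$ that vanishes on $\tr R$, define $z^\psi\in A^n$ by
\[
z_i^\psi(\bar a)=-\psi(\bar aM_{ii}a).
\]
This is additive in $a$, because the cross term is a trace. It depends only on the diagonal of $M$.

The number of vectors with at most $\delta n$ nonzero coordinates grows at an exponential rate that tends to $0$ with $\delta$. So ($*$) and a union bound give a $\delta>0$ for which the following holds with probability at least $1-Ce^{-cn}$:
\begin{itemize}
\item[($**$)] For every such $\psi$, including $\psi=0$, no nonzero $x$ satisfies both $|\supp x|\le\delta n$ and $|\supp(Mx-z^\psi)|\le\delta n$.
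\end{itemize}
Fix a full $M$ satisfying ($**$). Let $F(\ell,\lambda)$ be a function of $\cl(M[\ell,\lambda])$ with $|F|\le1$. Expand it in the characters of $\Lambda$:
\[
F(\ell,\lambda)=\sum_\psi\phi_\psi(\ell)\,\ee(\psi(\lambda)),\qquad|\phi_\psi|\le1.
\]
Lemma~\ref{lem:border}(a) gives, for every $w\in V_n$,
\begin{equation}\label{eq:quasi}
\phi_\psi(\ell+M(w,\cdot))=\phi_\psi(\ell)\,\ee\bigl(-\psi(\tr\ell(w)+M(w,w))\bigr).
\end{equation}
Now let $(\ell,\lambda)$ be the new row of $M_{n+1}$. The variables $\ell$ and $\lambda$ are independent, and the uniform mean of $F$ equals that of $\phi_0$. We show that $\E\phi_0(\ell)$ is close to this mean, and that $\E\phi_\psi(\ell)$ is small for $\psi\ne0$.

\paragraph{Characters that vanish on $\tr R$.}
By (\ref{eq:quasi}), each character $x$ occurring in $\phi_\psi$ satisfies $x(M(w,\cdot))=-\psi(M(w,w))$ for all $w$. There are at most $|\coker M|$ such $x$, and $Mx=z^\psi$ by (\ref{eq:dual}). If $\psi\ne0$, then $z^\psi\ne0$ by fullness, so $x\ne0$. By ($**$), every pair $(\psi,x)\ne(0,0)$ has $|\supp x|>\delta n$. For such a pair, $|\E\,\ee(x(\ell))|\le(1-\alpha)^{\delta n}$. The pair $(0,0)$ contributes the uniform mean.

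\paragraph{The other characters.}
Split $\phi_\psi$ into its restrictions to the $|\coker M|$ cosets of $\im M$. Let $\phi$ be one of these. By (\ref{eq:quasi}), it has constant modulus on its coset.

Put $J=\{1,\dots,\lfloor\delta n\rfloor\}$. Write $\ell=\ell_1+\ell_2$, where $\ell_1$ consists of the coordinates in $J$, and let $\ell_1'$ be an independent copy of $\ell_1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
|\E\phi(\ell)|^2\le\E_{\ell_1,\ell_1'}\Bigl|\E_{\ell_2}\,\phi(\ell_1+\ell_2)\overline{\phi(\ell_1'+\ell_2)}\Bigr|.
\end{equation}
The product is zero unless $\ell_1-\ell_1'=M(w,\cdot)$ for some $w$. In that case regard it as a function of $\ell_1'+\ell_2$. By (\ref{eq:quasi}), it is a constant of modulus at most $1$, times the indicator of the coset, times the exponential of the character $\ell\mapsto-\psi(\tr\ell(w))$.

Expand the indicator as an average over the characters trivial on $\im M$. The inner expectation in (\ref{eq:CS}) is then bounded by the largest value of $(1-\alpha)^{|\supp x\setminus J|}$, over the characters $x$ that agree with $\ell\mapsto-\psi(\tr\ell(w))$ on $\im M$. Since $\tr M(v,w)=\tr M(w,v)$, formula (\ref{eq:dual}) shows that all these characters satisfy $Mx=y$, where
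\[
y_i(\bar a)=-\psi\bigl(\tr((\ell_1-\ell_1')(e_i)\,a)\bigr).
\]
This formula defines a vector $y$ supported in $J$, for all $\ell_1,\ell_1'$. As $\psi\circ\tr\ne0$, it takes any given value with probability at most $\theta^{|J|}$.

By ($**$) with $\psi=0$, a vector $x$ with $\supp Mx\subset J$ is determined by its coordinates outside $J$. So, for a small enough constant $\delta'>0$, the set
\[
Y=\{Mx:\ \supp Mx\subset J,\ |\supp x\setminus J|\le\delta'n\}
\]
has at most $\theta^{-|J|/2}$ elements. Separating the cases $y\in Y$ and $y\notin Y$ in (\ref{eq:CS}) gives
\[
|\E\phi(\ell)|^2\le\theta^{|J|/2}+(1-\alpha)^{\delta'n}.
\]

\paragraph{Conclusion.}
Altogether, $\E F$ differs from the uniform mean of $F$ by at most $C|\coker M|e^{-c_1n}$, where $C$ and $c_1>0$ do not depend on $F$ or $M$. Lemma~\ref{lem:size} with $\eta=c_1/2$ completes the proof. \qed

\section{Other comments}\label{sec:other}

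Theorem~\ref{thm:spec} also diagonalizes the chains of Corollary~\ref{cor:coker}.

\begin{corollary}
The chain on coarse classes has an orthogonal eigenbasis consisting of
\begin{itemize}
\item the $E_H$ with $G_H(U)=1$ for all invertible $U$, with eigenvalue $|H|^{-1/2}$;
\item the $\sgn\cdot E_H$ with $G_H(U)=(-1)^{\operatorname{rank}U}$ for all invertible $U$, with eigenvalue $-|H|^{-1/2}$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $U$ be invertible of rank $m$, and let $I\subset H$ be isotropic. For $x\in H^m$ and $y\in I^m$,
\[
\chi_{x+y}(U)=\chi_x(U)+\sum_i\beta(x_i,(Uy)_i).
\]
As $Uy$ runs over $I^m$, the coset $x+I^m$ contributes to $G_H(U)$ only if $x\in(I^\perp)^m$. Since $|H|=|I|^2|I^\perp/I|$, we get $G_H(U)=G_{I^\perp/I}(U)$. By (\ref{eq:E}),
\[
E_H(M\perp U)=G_H(U)E_H(M).
\]
Thus adding $U$ acts diagonally in the basis of Theorem~\ref{thm:spec}. The invariant functions are spanned by the invariant basis vectors, which are those listed.
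\end{proof}

\begin{remark}
For Hermitian matrices over $\mathbb F_{q^2}$, there is one nondegenerate $H$ of each dimension $j$. It has $|H|=q^{2j}$ and $G_H(U)=(-1)^{j\operatorname{rank}U}$. The corollary gives the eigenvalues $(-q)^{-j}$ for the corank chain, in agreement with \cite[Theorem 8]{XZ}.
\end{remark}

\end{document}
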